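\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage[paper=a4paper, left=1.4in, right=1.4in, top=1.4in, bottom=1.4in]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\p}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\gk}[1]{\|#1\|_{\mathcal{N},p}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal constants in the Gluskin--Kwapie\'n moment bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the best constants, uniform in $p \geq 2$, in the Gluskin--Kwapie\'n bounds for $L_p$-norms of weighted sums of independent symmetric random variables with log-concave tails. In Lata\l a's formulation, the upper constant is $1$ and the lower one is an explicit number, approximately $0.363$, which improves to $1/e$ for log-concave densities. In the version for two-sided exponentials considered by Li and Tkocz, the best constants are $1$ and $(\sqrt3-1)e^{-\sqrt3/2}$.
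\end{abstract}

\maketitle

\section{Introduction}

The size of a sum $S$ of independent random variables is often described by a simple expression comparable to $\|S\|_p = (\E|S|^p)^{1/p}$ for all $p \geq 2$ at once. Such expressions are available in great generality (see \cite{Lat97}), but the best constants in the comparison are rarely known.

Let $X_1, \ldots, X_n$ be independent with density $\frac12e^{-|x|}$ and let $S = \sum_{i=1}^n a_iX_i$. A special case of a theorem of Gluskin and Kwapie\'n \cite{GK} says that for some universal constants $c, C > 0$ and every $p \geq 2$,
\begin{equation}\label{eq:LT}
c\big(p\|a\|_\infty + \sqrt{p}\|a\|_2\big) \leq \|S\|_p \leq C\big(p\|a\|_\infty + \sqrt{p}\|a\|_2\big),
\end{equation}
where $\|a\|_\infty = \max |a_i|$ and $\|a\|_2 = (\sum a_i^2)^{1/2}$. As an application of their tail bounds, Li and Tkocz obtained \eqref{eq:LT} with $C = 4\sqrt2$ (Theorem 6 in \cite{LT}). The value $c = \frac{\sqrt{2e}}{\sqrt{2e}+1}$ stated in the arXiv version is too large, as $n=1$, $p=2$ shows. The slip is in the last line of the proof, and the argument gives $c = (e+\sqrt{e/2})^{-1} \approx 0.257$. Earlier estimates of Lata\l a \cite{Lat09} yield this $c$ too, along with $C = \sqrt2$.

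We determine how far these constants can be improved, first in \eqref{eq:LT} and then in the full theorem of Gluskin and Kwapie\'n. Throughout, a \emph{best} constant is the best one valid simultaneously for all $n$, all weights and all $p \geq 2$.

\begin{theorem}\label{thm:exp}
Let $S = \sum_{i=1}^n a_iX_i$, where the $X_i$ are independent with density $\frac12e^{-|x|}$ and $a \in \R^n\setminus\{0\}$. Let $p \geq 2$ and $\beta = \frac{\|a\|_2}{\sqrt{p}\|a\|_\infty}$. Then
\begin{equation}\label{eq:exp}
\Phi(\beta)\, p\|a\|_\infty \leq \|S\|_p \leq \max\big\{p\|a\|_\infty, \sqrt{p}\|a\|_2\big\},
\end{equation}
where $\Phi(\beta) = e^{\beta^2-1}$ for $\beta^2 \leq \frac12$ and $\Phi(\beta) = \beta\sqrt{2/e}$ otherwise. For no $\beta > 0$ can $\Phi(\beta)$ be increased. The best constants in \eqref{eq:LT} are
\[
c = (\sqrt3-1)e^{-\sqrt3/2} \approx 0.308 \qquad \text{and} \qquad C = 1.
\]
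\end{theorem}

Now let $X_1, \ldots, X_n$ be independent and symmetric with log-concave tails, meaning that the functions $N_i(t) = -\log\p{|X_i| \geq t} \in [0,\infty]$ are convex on $[0,\infty)$. Rescale them so that
\begin{equation}\label{eq:norm}
\inf\{t \geq 0 : N_i(t) \geq 1\} = 1.
\end{equation}
Put $\hat N_i(t) = t^2$ for $|t| \leq 1$, $\hat N_i(t) = N_i(|t|)$ for $|t| > 1$, and
\[
\gk{a} = \sup\left\{\sum_{i=1}^n a_ib_i \ : \ \sum_{i=1}^n \hat N_i(b_i) \leq p\right\}.
\]
In the form given to it by Lata\l a (see \cite{Lat99, AL}), the Gluskin--Kwapie\'n theorem states that $\|\sum a_iX_i\|_p$ and $\gk{a}$ agree up to universal factors. Our main result identifies these factors. With $Y$ a mean $1$ exponential random variable, define
\begin{equation}\label{eq:kappa}
\kappa = \inf_{\lambda > 1}\frac{\log\E\cosh\big(\lambda\min\{Y,1\}\big)}{\lambda-1} \approx 0.844.
\end{equation}

\begin{theorem}\label{thm:main}
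Let $X_1, \ldots, X_n$ be independent symmetric random variables with log-concave tails, normalised by \eqref{eq:norm}. For every $a \in \R^n$ and $p \geq 2$, the sum $S = \sum_{i=1}^n a_iX_i$ satisfies
\begin{equation}\label{eq:main}
\kappa e^{-\kappa}\gk{a} \leq \|S\|_p \leq \gk{a}.
\end{equation}
The constants $\kappa e^{-\kappa}$ and $1$ are the best ones for this class, even if the $X_i$ are required to be identically distributed.
\end{theorem}

A single two-sided exponential shows that the lower constant is at most $1/e \approx 0.368$. This natural guess is correct for log-concave densities (Theorem \ref{thm:uni}), but narrowly fails in general, as $\kappa e^{-\kappa} \approx 0.363$. The examples that beat it combine one summand having an exponential tail with a number, proportional to $p$, of nearly truncated ones.

To our knowledge, these constants have not been determined before. The closest sharp result is the Schur-convexity of $\E|S|^p$, $p \geq 2$, in $(a_i^2)$ for i.i.d. Gaussian mixtures, from \cite{AH} and \cite{ENT}. It points to the extremal weights in Theorem \ref{thm:exp}, but does not cover the class in Theorem \ref{thm:main}. For sharp moment bounds under other constraints, see \cite{BTT, CET}.

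Section \ref{sec:exp} contains the short proof of Theorem \ref{thm:exp}. Theorem \ref{thm:main} is proved in Section \ref{sec:main}. Its upper bound is reduced to \eqref{eq:exp} by duality, and its lower bound comes from replacing the summands by constants, one at a time, at a controlled cost. In Section \ref{sec:rem}, the same method gives the best constants for unimodal distributions with log-concave tails and for random signs.

\section{Proof of Theorem \ref{thm:exp}}\label{sec:exp}

In what follows, $Y, Y_1, Y_2, \ldots$ are mean $1$ exponentials and $\e, \e_1, \e_2, \ldots$ are uniform random signs, all independent. By Proposition 2 in \cite{LT}, $S$ is distributed as $\sqrt{2V}G$, where $V = \sum a_i^2Y_i$ and $G$ is an independent standard Gaussian. Thus $\E|S|^p$ is a fixed multiple of $\E V^{p/2}$, and the case $n=1$ identifies the factor:
\begin{equation}\label{eq:mix}
\E|S|^p = \frac{\Gamma(p+1)}{\Gamma(p/2+1)}\E V^{p/2}.
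\end{equation}

For the upper bound, suppose that $\|a\|_\infty \leq 1$ and $\|a\|_2^2 \leq p$. We need $\|S\|_p \leq p$. Write $Y_i$ as a sum of independent gamma variables $Y_i'$ and $Y_i''$ with shapes $a_i^2$ and $1-a_i^2$. Then $\E(Y_i' \mid Y_i) = a_i^2Y_i$, so $V$ is a conditional expectation of $\sum Y_i'$, a gamma variable with shape at most $p$. Jensen's inequality gives $\E V^{p/2} \leq \Gamma(3p/2)/\Gamma(p)$, whence
\[
\log\frac{\E|S|^p}{p^p} \leq f(p), \qquad f(p) = \log\frac{2\Gamma(3p/2)}{p^p\,\Gamma(p/2)}.
\]
We have $f(2) = 0$. The standard estimates $-\frac{1}{12x^2} \leq \psi(x) - \log x + \frac{1}{2x} \leq 0$ for $\psi = \Gamma'/\Gamma$ show that for $p \geq 2$,
\[
f'(p) = \frac32\psi\left(\frac{3p}{2}\right) - \frac12\psi\left(\frac p2\right) - \log p - 1 \leq \log\frac{3\sqrt3}{2} - 1 + \frac{1}{6p^2} < 0,
\]
because $\log\frac{3\sqrt3}{2} < 0.955 < \frac{23}{24}$. Hence $f(p) \leq 0$.

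For the lower bound, suppose that $a_1 = \|a\|_\infty = 1$, so $\E V = p\beta^2$. Following Janson \cite{Jan}, we use the lack of memory of the summand with the largest weight. For $t \geq 0$,
\[
\E V^{p/2} \geq \E V^{p/2}\1_{\{Y_1 > t\}} = e^{-t}\E(V+t)^{p/2} \geq e^{-t}(p\beta^2+t)^{p/2}.
\]
Since $\psi(x+1) > \log x$, the function $\Gamma(x+1)(e/x)^x$ increases, so the factor in \eqref{eq:mix} is at least $(2p/e)^{p/2}$. Taking $t = p(\frac12-\beta^2)_+$ gives $\|S\|_p \geq p\Phi(\beta)$.

It remains to discuss optimality. For $\tau > 0$ we have $|x|^p \leq (\frac{p}{e\tau})^pe^{\tau|x|}$, so every symmetric random variable $S$ satisfies
\begin{equation}\label{eq:mgf}
\|S\|_p \leq \frac{p}{e\tau}\left(2\E e^{\tau S}\right)^{1/p}.
\end{equation}
Fix $\beta > 0$. For large $p$, take one weight equal to $1$ and $k = \lceil p^2\rceil$ weights equal to $\eta$, where $k\eta^2 = p\beta^2-1$. For $0<\tau<1$, we have $\E e^{\tau S} = (1-\tau^2)^{-1}(1-\tau^2\eta^2)^{-k}$. Since $\eta \to 0$,
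\[
\limsup_{p\to\infty}\frac{\|S\|_p}{p} \leq \inf_{0<\tau<1}\frac{e^{\tau^2\beta^2-1}}{\tau} = \Phi(\beta).
\]
Thus $\Phi(\beta)$ cannot be increased, and the best $c$ in \eqref{eq:LT} is $\inf_{\beta>0}\frac{\Phi(\beta)}{1+\beta}$. This ratio decreases until $2\beta(1+\beta) = 1$, that is $\beta = \frac{\sqrt3-1}{2}$, and increases afterwards, which gives the stated value. Finally, $p=2$ and $a = (1,\ldots,1)$ force $C \geq \frac{\sqrt{2n}}{2+\sqrt{2n}}$ for every $n$, so $C \geq 1$. \hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Fix $p \geq 2$ and let $q = \frac{p}{p-1}$. We write $Z \preceq Z'$ if $\E\phi(Z) \leq \E\phi(Z')$ for all nonnegative convex $\phi$. For such $\phi$, the function $\phi(t)+\phi(-t)$ is convex and nondecreasing on $[0,\infty)$. In particular, symmetric variables satisfy $Z \preceq Z'$ whenever $|Z|$ is stochastically dominated by $|Z'|$.

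Let $X$ be one of the $X_i$, with associated functions $N$ and $\hat N$, and let $R \in [1,\infty]$ be the essential supremum of $|X|$. The function $N$ is convex and left-continuous with $N(0) = 0$. Hence $N(t)/t$ is nondecreasing and, by \eqref{eq:norm},
\begin{equation}\label{eq:N}
N(t) \leq t \quad \text{for } 0 \leq t \leq 1, \qquad N(t) \geq t \quad \text{for } t > 1.
\end{equation}
If $R > 1$, then $N(1) = 1$. In either case, $\hat N\colon [0,R] \to [0,\infty]$ is continuous.

\subsection{The upper bound}

Suppose that $1 \leq b < R$. Let $c$ be the right derivative of $N$ at $b$ and let $d = cb - N(b) \geq 0$. Then $c \geq 1$ and $N(t) \geq ct-d$ for all $t \geq 0$. This means that $c|X|$ is stochastically dominated by $Y+d$, so
\begin{equation}\label{eq:tangent}
cX \preceq \e(Y+d).
\end{equation}
For $b=1$ we have $d = c-1$, and $(Y+d)/c$ is a convex combination of $Y$ and $\E Y$. By Jensen's inequality,
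\begin{equation}\label{eq:XL}
X \preceq \e Y.
\end{equation}
This also holds if $R=1$, since then $X \preceq \e \preceq \e Y$.

Choose a random variable $F$ with $\|F\|_q = 1$ and $\E SF = \|S\|_p$, and set $z_i = \E X_iF$. Then $\|S\|_p = \sum a_iz_i$, so it suffices to show that $\sum \hat N_i(z_i) \leq p$. By H\"older's inequality and symmetry, for all real $c_i$,
\begin{equation}\label{eq:dual}
\sum c_i|z_i| \leq \Big\|\sum c_iX_i\Big\|_p.
\end{equation}
In particular, $|z_i| \leq R_i$, the essential supremum of $|X_i|$.

Suppose that $\sum \hat N_i(z_i) > p$. By continuity, there is $t \in (0,1)$ such that the numbers $b_i = t|z_i| < R_i$ satisfy $\sum \hat N_i(b_i) = p$. Let $I = \{i : b_i > 1\}$. For $i \in I$, let $c_i, d_i$ be the numbers from \eqref{eq:tangent} associated with $N_i$ and $b_i$. For $i \notin I$, let $c_i = b_i$. Then
\[
\sum_{i=1}^n c_ib_i = p + \sum_{i \in I}d_i.
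\]
Applying \eqref{eq:tangent} or \eqref{eq:XL} to each summand in turn, and then the triangle inequality, we get
\[
\Big\|\sum_{i=1}^n c_iX_i\Big\|_p \leq \Big\|\sum_{i \in I}\e_iY_i + \sum_{i \notin I}b_i\e_iY_i\Big\|_p + \sum_{i \in I}d_i \leq p + \sum_{i \in I}d_i.
\]
The last step is \eqref{eq:exp}: the weights are at most $1$, and their squares add up to $|I| + \sum_{i \notin I}b_i^2 \leq \sum \hat N_i(b_i) = p$. Now \eqref{eq:dual} gives $t^{-1}\sum c_ib_i \leq \sum c_ib_i$, a contradiction. \hfill$\square$

\subsection{The lower bound}

Call a pair $(m, C)$ \emph{admissible} for a random variable $Z$ if
\[
\E(x+Z)_+^p \geq e^{-C}(x+m)_+^p \qquad \text{for all } x \in \R.
\]
We think of $C$ as the cost of replacing $Z$ by the constant $m$. Admissibility is preserved when $m$ is decreased, $C$ is increased, $Z$ is replaced by $Z'$ with $Z \preceq Z'$, or $Z$ and $m$ are multiplied by the same positive number.

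The first lemma combines two familiar devices: a change of measure paid for by a R\'enyi divergence (see e.g. \cite{ACD}), and the iteration of a one-variable inequality, as in the hypercontractive method of \cite{KS}.

\begin{lemma}\label{lm:adm}
\textup{(a)} If $F \geq 0$ is bounded and $\E F = 1$, then $\big(\E ZF,\ (p-1)\log\E F^q\big)$ is admissible for $Z \in L_p$.

\textup{(b)} Let $\theta, K > 0$. Suppose that $(\theta b, K\hat N_i(b))$ is admissible for $X_i$, for every $i$ and every $b \geq 0$ with $\hat N_i(b) < \infty$. Then $\|S\|_p \geq 2^{1/p}\theta e^{-K}\gk{a}$.
\end{lemma}
\begin{proof}
For (a), note that $(x+\E ZF)_+ \leq \E(x+Z)_+F \leq \|(x+Z)_+\|_p\|F\|_q$. In (b), by symmetry we can assume that all $a_i > 0$ and consider only $b_i \geq 0$ with $\sum\hat N_i(b_i) \leq p$. Replacing each summand in turn, conditionally on the others, we obtain
\[
\E|S|^p = 2\E S_+^p \geq 2e^{-K\sum\hat N_i(b_i)}\Big(\theta\sum a_ib_i\Big)^p \geq 2e^{-Kp}\Big(\theta\sum a_ib_i\Big)^p. \qedhere
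\]
\end{proof}

Let $\Lambda_Z(\lambda) = \log\E e^{\lambda Z}$ and $\Lambda_Z^*(y) = \sup_{\lambda \in \R}(\lambda y - \Lambda_Z(\lambda))$. The next lemma bounds the cost at a finite $p$ in terms of $\Lambda_Z^*$. Its hypothesis is a convenient sufficient condition for $Z$ to be ultra sub-Gaussian in the sense of Nayar and Oleszkiewicz \cite{NO}.

\begin{lemma}\label{lm:tilt}
Let $Z$ be symmetric with essential supremum $1$, and suppose that the sequence $(2k+1)\E Z^{2k}$, $k \geq 0$, is nondecreasing. Write $\Lambda = \Lambda_Z$. Then

\textup{(a)} $\Lambda(s\lambda) \leq \Lambda(\lambda) + \frac{s^2-1}{2}\lambda\Lambda'(\lambda)$ for $s \geq 0$ and $\lambda > 0$,

\textup{(b)} $\Lambda^*(by) \leq b^2\Lambda^*(y)$ for $0 \leq b \leq 1$ and $0 \leq y < 1$,

\textup{(c)} $(y/q,\ \Lambda^*(y)/q)$ is admissible for $Z$ for $0 \leq y < 1$.
\end{lemma}
\begin{proof}
Let $g(u) = \Lambda(\sqrt u) = \log\sum_{k \geq 0} r_ku^k/k!$, where $r_k = \frac{k!}{(2k)!}\E Z^{2k}$. By the assumptions,
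\[
\rho_k = \frac{r_{k+1}}{r_k} = \frac{\E Z^{2k+2}}{2(2k+1)\E Z^{2k}} \in \left[\frac{1}{2(2k+3)}, \frac{1}{2(2k+1)}\right],
\]
so $(\rho_k)$ is nonincreasing. If $\p{J=k}$ is proportional to $r_ku^k/k!$, then $g'(u) = \E\rho_J$ and $ug''(u) = \Cov(J,\rho_J) \leq 0$. Thus $g$ is concave, and its tangent at $\lambda^2$ gives (a). Since $g(0)=0$, we also have $\Lambda(b\lambda) \geq b^2\Lambda(\lambda)$. For $b > 0$, this yields $\Lambda^*(by) = \sup_\lambda(b^2\lambda y - \Lambda(b\lambda)) \leq b^2\Lambda^*(y)$. As $\Lambda^*(0) = 0$, (b) follows.

For $y=0$, (c) is Jensen's inequality. Otherwise put $m = y/q$ and choose $\lambda > 0$ with $\Lambda'(\lambda) = m$. Lemma \ref{lm:adm}(a) with $F = e^{\lambda Z - \Lambda(\lambda)}$ shows that $(m,C)$ is admissible, where
\begin{equation}\label{eq:cost}
C = \frac{\Lambda(q\lambda) - q\Lambda(\lambda)}{q-1}.
\end{equation}
Using (a) with $s=q$ twice, we get
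\[
C \leq \frac{q+1}{2}\lambda m - \Lambda(\lambda), \qquad \Lambda^*(y) \geq q\lambda y - \Lambda(q\lambda) \geq \frac{q^2+1}{2}\lambda m - \Lambda(\lambda).
\]
Therefore $\Lambda^*(y) - qC \geq (q-1)(\Lambda(\lambda) - \frac12\lambda m)$, which is nonnegative by (a) with $s=0$.
\end{proof}

We will compare $X$ with the truncated variables $W_r = \e\min\{Y,r\}$, $r \geq 1$. Put $W = W_1$. Truncation leaves enough of the lack of memory for the following to hold.

\begin{lemma}\label{lm:shift}
If $(m,C)$ is admissible for $W$ and $h \geq 0$, then $(m+h, C+h)$ is admissible for $W_{1+h}$.
\end{lemma}
\begin{proof}
Integrating the tail and using symmetry, we find that for real $s$,
\[
\E(W_r-s)_+ = \tfrac12\big(e^{-|s|}-e^{-r}\big)_+ + (-s)_+.
\]
Fix $t \in \R$ and consider the continuous, piecewise smooth function
\[
H(h) = e^h\E(W_{1+h}-h-t)_+ = \tfrac12\big(e^{h-|t+h|}-e^{-1}\big)_+ + e^h(-t-h)_+, \qquad h \geq 0.
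\]
It is constant where $t+h \geq 0$. Where $u = -t-h > 0$ and $u \neq 1+h$,
\[
H'(h) = e^h\big(e^{-u}\1_{\{u < 1+h\}} + u - 1\big).
\]
This is clearly nonnegative for $u \geq 1$, and also for $u < 1$ since $e^{-u} \geq 1-u$. So $H(h) \geq H(0)$. As $t$ is arbitrary,
\[
\E(x+W_{1+h})_+ \geq e^{-h}\E(x+h+W)_+ \qquad \text{for all } x \in \R.
\]
The identity $v_+^p = p(p-1)\int_0^\infty s^{p-2}(v-s)_+\dd s$ now gives
\[
\E(x+W_{1+h})_+^p \geq e^{-h}\E(x+h+W)_+^p \geq e^{-h-C}(x+h+m)_+^p. \qedhere
\]
\end{proof}

\begin{lemma}\label{lm:W}
The variable $W$ satisfies the assumptions of Lemma \ref{lm:tilt}. Moreover, $\log2 \leq \kappa < 1$, $\Lambda_W^*(\kappa) \leq \kappa$, and the infimum in \eqref{eq:kappa} is attained at some $\lambda_* \geq 2$.
\end{lemma}
\begin{proof}
For even $j \geq 0$,
\[
(j+1)\E W^j = \frac{j+1}{e} + \int_0^1(j+1)t^je^{-t}\dd t,
\]
and the integral lies in $[\frac1e,1]$. Passing from $j$ to $j+2$ thus increases the right side by at least $\frac2e - (1-\frac1e) > 0$. This proves the first claim.

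The ratio in \eqref{eq:kappa} is $\Lambda_W(\lambda)/(\lambda-1)$. We have $\|W\|_2 = \sqrt{2-4/e} > 0.7 > \log 2$. By convexity of $u \mapsto \cosh\sqrt u$, for $\lambda > 0$,
\[
\E e^{\lambda W} \geq \cosh(\lambda\|W\|_2) \geq 2^{\lambda-1},
\]
so $\kappa \geq \log2$. Since $\E e^{2W} = e - \frac13(1-e^{-3}) < e$, we get $\kappa < 1$. The inequality $\Lambda_W(\lambda) \geq \kappa(\lambda-1)$ holds for $\lambda > 1$ by definition and for $\lambda \leq 1$ because $\Lambda_W \geq 0$. Thus $\Lambda_W^*(\kappa) \leq \kappa$.

The ratio tends to $\infty$ as $\lambda \downarrow 1$ and to $1$ as $\lambda \to \infty$, so it has a minimiser $\lambda_*$, at which $\Lambda_W'(\lambda_*) = \kappa$. Lemma \ref{lm:tilt}(a) with $s=0$ gives $\kappa(\lambda_*-1) \geq \frac12\kappa\lambda_*$, that is $\lambda_* \geq 2$.
\end{proof}

Set $\theta = \kappa/q$. We check that $(\theta b, \theta\hat N(b))$ is admissible for $X$ whenever $b \geq 0$ and $\hat N(b) < \infty$.

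\emph{Case 1.} $b \leq 1$. By Lemmas \ref{lm:tilt}(b) and \ref{lm:W}, $\Lambda_W^*(\kappa b) \leq \kappa b^2$. Lemma \ref{lm:tilt}(c) with $y = \kappa b$ shows that $(\theta b, \theta b^2)$ is admissible for $W$. It is then admissible for $X$, since $W \preceq X$ by \eqref{eq:N}.

\emph{Case 2.} $b > 1$. Let $r = N(b) > 1$ and $h = \theta(r-1)$. We have just seen that $(\theta,\theta)$ is admissible for $W$. By Lemma \ref{lm:shift}, $(\theta r,\theta r)$ is admissible for $W_{1+h}$, and hence for $W_r$, because $1+h \leq r$. Since $N(t) \leq rt/b$ on $[0,b]$, we have $\frac brW_r \preceq X$. So $(\theta b,\theta r)$ is admissible for $X$.

Lemma \ref{lm:adm}(b) with $K = \theta$ now yields
\begin{equation}\label{eq:final}
\|S\|_p \geq 2^{1/p}\frac{\kappa}{q}e^{-\kappa/q}\gk{a} = \left[2e^{\kappa}\left(1-\frac1p\right)^p\right]^{1/p}\kappa e^{-\kappa}\gk{a}.
\end{equation}
The bracket is at least $1$, because $e^\kappa \geq 2$ and $(1-1/p)^p \geq \frac14$ for $p \geq 2$. \hfill$\square$

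\subsection{Optimality}

For a single random sign, $\|S\|_p = \gk{a} = |a_1|$, so the upper constant is attained for every $p$.

For the lower constant, fix $D > \lambda_*$ and let $X_0, X_1, \ldots$ be independent copies of
\[
X = \e\left(\min\{Y,1\} + \frac{(Y-1)_+}{D}\right).
\]
Here $N(t) = \max\{t, 1+D(t-1)\}$ is convex and satisfies \eqref{eq:norm}. Let $\sigma = \frac{1-\kappa}{\kappa(\lambda_*-1)}$, which lies in $(0,1)$ by Lemma \ref{lm:W}. For large $p$, put $k = \lfloor\sigma p\rfloor$ and
\[
S = DX_0 + \lambda_*(X_1+\dots+X_k).
\]
The choice $b_0 = 1+(p-k-1)/D$, $b_1 = \dots = b_k = 1$ has $\sum\hat N(b_i) = p$. Therefore the weights $a = (D,\lambda_*,\ldots,\lambda_*)$ satisfy
\[
\gk{a} \geq p + (\lambda_*-1)k = \left(\frac1\kappa+o(1)\right)p \qquad \text{as } p \to \infty.
\]
For $0<\tau<1$, the number $\E e^{\tau DX_0}$ is finite and does not depend on $p$, while $\Lambda_X(\tau\lambda_*) \leq \Lambda_X(\lambda_*) < \infty$. Applying \eqref{eq:mgf}, then letting $p \to \infty$ and $\tau \to 1$, we obtain
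\[
\limsup_{p\to\infty}\frac{\|S\|_p}{\gk{a}} \leq \kappa\exp\big(\sigma\Lambda_X(\lambda_*)-1\big).
\]
As $D \to \infty$, dominated convergence gives $\sigma\Lambda_X(\lambda_*) \to \sigma\Lambda_W(\lambda_*) = 1-\kappa$. The right side thus tends to $\kappa e^{-\kappa}$, and Theorem \ref{thm:main} is proved. \hfill$\square$

\section{Further remarks}\label{sec:rem}

\subsection{Unimodal distributions}

The density in the last example has tall spikes next to $\pm1$. Excluding them restores the constant $1/e$. The next theorem covers, in particular, all symmetric log-concave densities.

\begin{theorem}\label{thm:uni}
In the setting of Theorem \ref{thm:main}, suppose also that each $X_i$ has a density which is nonincreasing on $(0,\infty)$. Then for $p \geq 2$,
\[
\frac1e\gk{a} \leq \|S\|_p \leq \gk{a}.
\]
Both constants are best, already for i.i.d. variables with log-concave densities.
\end{theorem}
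\begin{proof}
Let $X$ be one of the $X_i$. The tail $T(t) = \p{|X| \geq t}$ is continuous and convex, with $T(0) = 1$ and $T(1) = 1/e$. So $T(t) \geq 1-(1-\frac1e)t$ for $t \geq 1$, while $T(t) \geq e^{-t}$ on $[0,1]$ by \eqref{eq:N}. Integrating,
\begin{equation}\label{eq:mean}
\E|X| \geq 1-\frac1e+\frac{1}{2e(e-1)} > \frac{7}{10} > \log2.
\end{equation}
We show that $(b/q,\hat N(b)/q)$ is admissible for $X$ whenever $b \geq 0$ and $\hat N(b) < \infty$.

\emph{Case 1.} $b \leq 1$. Let $U$ be uniform on $[-1,1]$. The difference $\Delta(t) = T(t) - (1-\frac57t)_+$ of the tails of $|X|$ and $\frac75|U|$ vanishes at $0$, is convex on $[0,\frac75]$ and is nonnegative from $\frac75$ on. So it changes sign at most once, from $-$ to $+$. Its integral is positive by \eqref{eq:mean}. Hence $\int_s^\infty\Delta \geq 0$ for all $s \geq 0$, which gives $\frac75U \preceq X$.

The variable $F = 6(\frac{1+U}{2})^5$ has $\E F = 1$, $\E UF = \frac57$ and $\E F\log F = \log6-\frac56 < 1$. Jensen's inequality gives $\Lambda_U(\lambda) \geq \lambda\E UF - \E F\log F$, so $\Lambda_U^*(\frac57) \leq 1$. Since $(2k+1)\E U^{2k} = 1$, Lemma \ref{lm:tilt} applies and shows that $(\frac{5b}{7q}, \frac{b^2}{q})$ is admissible for $U$. The claim follows.

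\emph{Case 2.} $b > 1$. Let $\rho = N(b)/q$. If $\rho \geq \log2$, choose $t \geq 0$ with $T(t) = 2e^{-\rho}$. Lemma \ref{lm:adm}(a) with $F = e^\rho\1_{\{X \geq t\}}$ shows that $(m,\rho)$ is admissible, where $m = \E(X \mid X \geq t)$. Given $X \geq t$, the variable $T(X)$ is uniform on $(0,T(t))$. By convexity of $T$ and of $N$,
\[
T(m) \leq \E\big(T(X) \mid X \geq t\big) = e^{-\rho} \leq T(b/q).
\]
As $T$ strictly decreases where it is positive, $m \geq b/q$.

If $\rho < \log2$, put $s = \rho/\log2$ and $F = 1+s\sgn X$. By \eqref{eq:mean} and \eqref{eq:N}, $\E XF \geq \rho \geq b/q$. Since $q \leq 2$, Jensen's inequality gives $\E F^q \leq (\E F^2)^{q-1}$. The cost in Lemma \ref{lm:adm}(a) is therefore at most $\log(1+s^2) \leq s\log2 = \rho$, by convexity of $\log(1+s^2)$ on $[0,1]$.

Lemma \ref{lm:adm}(b) now gives \eqref{eq:final} with $1$ in place of $\kappa$, which proves the lower bound. For optimality, take $n=1$, $a_1 = 1$ and $p \to \infty$. For a two-sided exponential, $\|S\|_p/\gk{a} = \Gamma(p+1)^{1/p}/p \to 1/e$. For a uniform variable on $[-R,R]$, $\|S\|_p \to R$ and $\gk{a} \leq R$.
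\end{proof}

\subsection{Random signs}

For $X_i = \e_i$, we have
\[
\gk{a} = \sup\Big\{\sum a_ib_i \ : \ \|b\|_\infty \leq 1,\ \|b\|_2 \leq \sqrt p\Big\}.
\]
The equivalence of this norm and $\|S\|_p$ is Hitczenko's inequality (\cite{Hit}, see also \cite{HK}). Here the upper bound with constant $1$ is classical. We obtain the best lower constant.

\begin{theorem}\label{thm:signs}
For $S = \sum_{i=1}^n a_i\e_i$ and $p \geq 2$, we have $\|S\|_p \geq c_0\gk{a}$, where
\[
c_0 = \min_{\lambda>0}\frac{\cosh\lambda}{e\lambda} \approx 0.555.
\]
This constant is best.
\end{theorem}
\begin{proof}
If $p \leq 3$, then $\gk{a} \leq \sqrt3\|a\|_2 \leq \sqrt3\|S\|_p$. This suffices, since $c_0 \leq \frac{\cosh1}{e} < \frac{1}{\sqrt3}$.

Let $p \geq 3$ and $\Lambda = \log\cosh$. The minimiser $\lambda_0$ satisfies $\lambda_0\tanh\lambda_0 = 1$, so $\lambda_0 > 1.1$. For $\theta = \tanh\lambda_0 = 1/\lambda_0$, we have $\frac34\theta^2 < \log2$ and $\theta e^{-\Lambda^*(\theta)} = c_0$. Given $b \in [0,1]$, choose $\lambda \geq 0$ with $\tanh\lambda = \theta b$. The pair $(\theta b, C)$, with $C$ from \eqref{eq:cost}, is admissible for $\e$. Since $\Lambda'' = \cosh^{-2}$ decreases on $[0,\infty)$, Taylor's formula, the bound $\lambda \leq \sinh\lambda$ and Lemma \ref{lm:tilt}(b) give
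\[
C \leq \Lambda^*(\theta b) + \frac{q-1}{2}\cdot\frac{\lambda^2}{\cosh^2\lambda} \leq b^2\left(\Lambda^*(\theta) + \frac{\theta^2}{2(p-1)}\right) \leq b^2\left(\Lambda^*(\theta)+\frac{\log2}{p}\right).
\]
Lemma \ref{lm:adm}(b) yields the inequality. For $n=p$ and $a = (1,\ldots,1)$, we have $\gk{a} = p$, and \eqref{eq:mgf} with $\tau = \lambda_0$ gives $\|S\|_p \leq 2^{1/p}c_0p$. Letting $p \to \infty$ shows optimality.
\end{proof}

\subsection{Fixed exponents}

The bracket in \eqref{eq:final} is at least $1$ and strictly increasing in $p$, so for each fixed $p > 2$ the lower constant in \eqref{eq:main} can be improved by a factor which tends to $1$ as $p \to \infty$. We have not determined the best lower constant for an individual $p$.

\begin{thebibliography}{99}

\bibitem{AL} Adamczak, R., Lata\l a, R., Tail and moment estimates for chaoses generated by symmetric random variables with logarithmically concave tails. Ann. Inst. Henri Poincar\'e Probab. Stat. 48 (2012), 1103--1136.

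\bibitem{ACD} Atar, R., Chowdhary, K., Dupuis, P., Robust bounds on risk-sensitive functionals via R\'enyi divergence. SIAM/ASA J. Uncertain. Quantif. 3 (2015), 18--33.

\bibitem{AH} Averkamp, R., Houdr\'e, C., Wavelet thresholding for non-necessarily Gaussian noise: idealism. Ann. Statist. 31 (2003), 110--151.

\bibitem{BTT} Brazitikos, S., Tang, C., Tkocz, T., Moments of sums of exponentials, beyond CHS. arXiv:2602.03058.

\bibitem{CET} Chasapis, G., Eskenazis, A., Tkocz, T., Sharp Rosenthal-type inequalities for mixtures and log-concave variables. arXiv:2203.04139.

\bibitem{ENT} Eskenazis, A., Nayar, P., Tkocz, T., Gaussian mixtures: entropy and geometric inequalities. Ann. Probab. 46 (2018), 2908--2945.

\bibitem{GK} Gluskin, E. D., Kwapie\'n, S., Tail and moment estimates for sums of independent random variables with logarithmically concave tails. Studia Math. 114 (1995), 303--309.

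\bibitem{Hit} Hitczenko, P., Domination inequality for martingale transforms of a Rademacher sequence. Israel J. Math. 84 (1993), 161--178.

\bibitem{HK} Hitczenko, P., Kwapie\'n, S., On the Rademacher series. Probability in Banach Spaces 9, Birkh\"auser, 1994, 31--36.

\bibitem{Jan} Janson, S., Tail bounds for sums of geometric and exponential variables. Statist. Probab. Lett. 135 (2018), 1--6.

\bibitem{KS} Kwapie\'n, S., Szulga, J., Hypercontraction methods in moment inequalities for series of independent random variables in normed spaces. Ann. Probab. 19 (1991), 369--379.

\bibitem{Lat97} Lata\l a, R., Estimation of moments of sums of independent real random variables. Ann. Probab. 25 (1997), 1502--1513.

\bibitem{Lat99} Lata\l a, R., Tail and moment estimates for some types of chaos. Studia Math. 135 (1999), 39--53.

\bibitem{Lat09} Lata\l a, R., Gaussian approximation of moments of sums of independent symmetric random variables with logarithmically concave tails. arXiv:1104.0372.

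\bibitem{LT} Li, J., Tkocz, T., Tail bounds for sums of independent two-sided exponential random variables. arXiv:2109.14387.

\bibitem{NO} Nayar, P., Oleszkiewicz, K., Khinchine type inequalities with optimal constants via ultra log-concavity. Positivity 16 (2012), 359--371.

\end{thebibliography}

\end{document}
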